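# Negative Shifts and the Order of Convergence at a Minimizer of Corank One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f : R^n \to R$, $n \geq 2$, be smooth, with gradient $g$ and Hessian $H$, and consider steps $p$ given by $(H + \mu I)p = -g$ with $H + \mu I$ positive definite. Suppose that $f$ has a minimizer at which $H$ has exactly one zero eigenvalue, and that $f$ grows like a $d$-th power along the floor of the resulting valley.

We allow $\mu$ to be negative, $H+\mu I$ to be ill-conditioned, and $f$ to rise. In exact arithmetic such steps can then be made to converge superlinearly from every nearby starting point, with order at least $1 + c \log\log d/\log d$ per evaluation, and without knowledge of $d$. For large $d$, a deterministic method using derivatives up to any fixed order can improve only the constant $c$.

> Does the road wind up-hill all the way?
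> Yes, to the very end.
>
> *Up-Hill*, Christina Rossetti

**Keywords:** Newton-like methods; Singular minimizers; Maximal order of convergence.

## 1 Introduction and Context

This paper concerns the minimization of a function $f$ by steps $x := x + p(\mu, x)$, where

$$(H + \mu I)\,p = -g. \tag{1}$$

If $\lambda$ is the least eigenvalue of $H$, then the matrix in (1) is positive definite for all $\mu > -\lambda$. Bartholomew-Biggs, Beddiaf and Christianson [1] prove global convergence for a search along this curve. Where $f$ is non-convex, their search lengthens the step by repeatedly shrinking $\mu + \lambda$. Where $H$ is positive definite it goes no further than the Newton step, because $\mu$ would become negative.

What is the remaining arc $-\lambda < \mu < 0$ good for? When one eigenvalue is much smaller than the others, a shift from this arc stretches the Newton step along one eigenvector and hardly alters the rest. This suggests using it at a singular minimizer of corank one, such as that of

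$$f(u,v) = u^d + \tfrac12 (v - u^2)^2, \qquad d = 4, 6, 8, \ldots \tag{2}$$

We call $d$ the *degree* of the minimizer. We shall show that at every corank-one minimizer of finite degree, steps of the form (1) can converge locally with order at least $1 + c\log\log d/\log d$ per evaluation of $g$ and $H$. We shall also show that, for $n \geq 2$ and large $d$, this dependence on $d$ is the best possible for deterministic methods of any form. The second fact has no analogue in one variable, where Schröder's iteration $x := x - (d-1)f'/f''$ is quadratically convergent for every $d$ [14].

Newton's method at singular points has a large literature. The acceleration schemes discussed in [4], [7] and the tensor methods analysed in [6] recover superlinear convergence under regularity conditions. The simplest such condition asks for a non-zero third derivative of $f$ along the null vector, which is impossible at a minimizer. Example (2) is irregular even for $d=4$, since the leading term of $\det H$ vanishes on the null space, and Newton's method can be erratic at irregular singularities [8]. Positive shifts give quadratic convergence under a local error bound [11], but that bound fails at an isolated singular minimizer.

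Deflation [10], the corank-one method of Li and Zhi [12], and high-order methods for uniformly convex functions [5] all achieve fast convergence by using derivatives whose order grows with $d$. Replacing these by differences in the obvious way costs a number of evaluations per iteration at least proportional to $d$. Our simpler algorithm squares the error in $O(\log d)$ evaluations. We know of no earlier result showing that the attainable order must tend to one as $d$ grows.

Several of our ingredients are borrowed. Alternating long steps along a valley with short steps back to its floor is the ravine idea of Gelfand and Tsetlin. It is used in [3] to obtain nearly linear convergence of gradient descent under fourth-order growth. Our valley floor is a gradient extremal [9]. Extrapolation in a fractional power of a path parameter comes from homotopy methods [13]. The construction of a bad function by successive perturbations follows Brent, Winograd and Wolfe [2], who bounded the order attainable at a simple root. What we add to their construction is a way to hide a movement of the minimizer from about $\log d$ consecutive evaluations.

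Three remarks delimit the results.

(1) We give up three safeguards of [1]: non-negative shifts, a bound on the condition number, and descent at every step. Lemma 6.1 shows that either of the first two can rule out superlinear convergence, and that the third can make the number of steps needed to halve the error arbitrarily large.

(2) The algorithms are local. We assume exact arithmetic, including the calculation of $\lambda$ and its eigenvector. The constants are not optimized, and we make no claim about practical performance.

(3) The limit on the order counts only evaluations. It applies to methods that know $d$ and have unlimited memory and arithmetic.

Section 2 describes the valley floor, and Section 3 shows how positive shifts reach it. Section 4 gives two algorithms that use negative shifts to travel along it. Section 5 proves the limit on all deterministic methods, and Section 6 examines our restrictions.

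### Useful Symbols

| | |
|---|---|
| $d, m$ | Definition 2.1 |
| $\nu$ | Definition 2.2 |
| $\lambda, e, a, w$ | Definition 2.3 |
| $\Gamma, b$ | Lemma 2.4 |
| $t$ | Lemma 3.3 |
| $y(s)$ | equation (4) |
| $K, h$ | Algorithm 4.3 |
| $\sigma, A, B, D, Q$ | equation (8) |

## 2 Preliminaries

Throughout, $n \geq 2$, $f$ is infinitely differentiable, norms are Euclidean and logarithms are natural.

**Definition 2.1** *Let $d \geq 4$ be even, and put $m = d-1$. We call $x_*$ a minimizer of degree $d$ if there are smooth local coordinates $u_1, \ldots, u_n$, vanishing at $x_*$, in which*

$$f = f(x_*) + u_1^d + u_2^2 + \cdots + u_n^2 .$$

By the splitting lemma, every isolated minimizer of an analytic function at which $H$ has rank $n-1$ is of this kind. The algorithms do not know the coordinates $u_i$.

**Definition 2.2** *An* evaluation *supplies $f$ and its derivatives up to a fixed order $\nu \geq 2$ at one point. A* method *is a deterministic rule which, starting from $x_0$, chooses each $x_{k+1}$ using the evaluations at $x_0, \ldots, x_k$. The sequence has* order at least *$\rho > 1$ if*

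$$\liminf_{k \to \infty} \left( \log^+ \frac{1}{\|x_k - x_*\|} \right)^{1/k} \geq \rho .$$

*A method has* local order *$\rho$ at degree $d$ if this holds for every $f$, every minimizer $x_*$ of degree $d$, and every $x_0$ in some neighbourhood of $x_*$.*

Thus every trial point is counted. A method that stops is deemed to repeat its last point. Our own algorithms use $\nu = 2$, and stop if they meet $g = 0$.

In Sections 2 to 4 we put $x_* = 0$ and work in a sufficiently small neighbourhood of it. The constants $C$, and those implied by $O$ and $\asymp$, may depend on $f$ and $d$. Bounds on numbers of evaluations will be given explicitly.

**Definition 2.3** *Near $0$ the least eigenvalue $\lambda$ of $H$ is simple and separated from the others. Let $e$ be a corresponding unit eigenvector, depending smoothly on $x$, and put*

$$a = e \cdot g, \qquad w = \|g - ae\|, \qquad e_* = e(0).$$

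**Lemma 2.4** *There is a smooth curve $\Gamma$, with $\Gamma(0) = 0$ and $\Gamma'(0) = b e_*$ for some $b > 0$, such that at $\Gamma(t)$ we have*

$$g = t^m e, \qquad \lambda = \frac{m}{b}\, t^{m-1} (1 + O(t)).$$

*Every $x$ near $0$ lies within $O(w)$ of this curve, and satisfies $\lambda \geq -C\|g\|$ and $\|x\|^m \leq C\|g\|$.*

*Proof:* Let $F(x)$ be the projection of $g - ae$ onto $e_*^\perp$. Then $\|F\| \asymp w$, and the derivative of $F$ at $0$ is $H(0)$. So $(e_* \cdot x, F(x))$ are local coordinates. Hence $w = 0$ defines a smooth curve $\gamma(\tau)$ with $\gamma'(0) = e_*$, and every $x$ is within $O(w)$ of it.

On this curve $g = ae$, so

$$a\, e \cdot \frac{\partial x}{\partial u_1} = d\,u_1^m, \qquad a\, e \cdot \frac{\partial x}{\partial u_i} = 2u_i \quad (i > 1).$$

At $0$ the vector $\partial x/\partial u_1$ spans the null space of $H$. Therefore $|a| \asymp |u_1|^m$ and $u_i = O(|a|)$ for $i>1$, whence $|a| \asymp |\tau|^m$.

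The derivative of $f$ along the curve is $a\, e \cdot \gamma'$, and $0$ is a minimizer, so $a$ is $\tau^m$ times a smooth positive function. We may thus take $t = a^{1/m}$ as a new smooth parameter, and this defines $\Gamma$. Differentiating $g = t^m e$ and taking the product with $e$ gives $\lambda\, e \cdot \Gamma' = m t^{m-1}$, which is the formula for $\lambda$.

In particular $\lambda \geq 0$ on the curve, so $\lambda \geq -Cw \geq -C\|g\|$ nearby. The last inequality is immediate in the coordinates $u_i$.
*qed.*

## 3 Settling onto the Valley Floor

The values of $a$ and $\lambda$ tell us about the distance to the minimizer when $x$ is very close to $\Gamma$. There is a simple test for this, and a positive shift that brings it about.

**Definition 3.1** *A point is* settled *if $w \leq |a|$. To* settle *a point is to repeat $x := x + p(\mu, x)$, with $\mu = \|g(x)\|^{1/3}$, for as long as $x$ is not settled.*

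**Lemma 3.2** *Let $z_0, z_1, \ldots$ be the points, finite or infinite in number, produced by settling a point $z_0$ near $0$, and let $g_0 = g(z_0)$. Then every matrix $H + \mu I$ used is positive definite, and for all $j$*

$$\text{(i)}\ \ \|z_j - z_0\| \leq C\|g_0\|^{2/3}, \qquad \text{(ii)}\ \ \|z_j\| \leq C\|z_0\|, \qquad \text{(iii)}\ \ \|z_j\|^m \leq C\|g_0\|^{(5/4)^{j-1}} .$$

*Proof:* Consider one step from a point $z$, and mark new values with $+$. Since $\|g\| = \mu^3$, Lemma 2.4 gives $\lambda + \mu \geq \mu/2$. So $\|p\| \leq 2\mu^2$, and the part of $p$ orthogonal to $e$ is $O(\mu^3)$. Now

$$g^+ = g + Hp + O(\|p\|^2) = -\mu p + O(\mu^4).$$

Thus $g^+ = O(\mu^3)$, and its part orthogonal to $e$ is $O(\mu^4)$. As $e^+ - e = O(\mu^2)$, we obtain $w^+ = O(\|g\|^{4/3})$. If the new point is not settled, then

$$\|g^+\| \leq \sqrt2\, w^+ \leq \|g\|^{5/4}.$$

Hence $\|g(z_j)\| \leq \|g_0\|^{(5/4)^j}$ at every point from which a step is taken. Summing the step lengths proves (i), and keeps the points in our neighbourhood. Part (iii) follows from $\|g^+\| \leq C\|g\|$ and Lemma 2.4.

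For (ii), substitute $g = Hz + O(\|z\|^2)$ in (1) to get

$$\|p\| \leq \|z\| + C\|z\|^2/\mu . \tag{3}$$

Use (3) if $\mu \geq \|z\|$, and $\|p\| \leq 2\mu^2$ otherwise. In both cases $\|p\| \leq C\|z\|$, which deals with the first two steps. The later ones have total length $O(\|g_0\|^{25/24}) = O(\|z_0\|)$.
*qed.*

**Lemma 3.3** *Let $x \neq 0$ be settled, and let $t$ be the real $m$-th root of $a$. Then*

$$x = \Gamma(t) + O(|t|^m), \qquad \lambda = \frac{m}{b}\, t^{m-1}(1 + O(t)).$$

*In particular $\|x\| \asymp |t|$, and $m$ is the integer nearest to $\log|a| / \log(|a|/\lambda)$.*

*Proof:* Choose $t'$ with $\|x - \Gamma(t')\| \leq Cw \leq C|t|^m$. Since $a$ is Lipschitz, $|t'| \leq C|t|$. So on the segment from $x$ to $\Gamma(t')$ we have $\lambda = O(|t|^{m-1})$ and $g = O(|t|^m)$. On that segment, therefore,

$$\nabla a = \lambda e + O(\|g\|) = O(|t|^{m-1}).$$

It follows that $t'^m - t^m = O(|t|^{2m-1})$, and so $t' = t + O(|t|^m)$. Both formulae now follow from Lemma 2.4. They give $|a|/\lambda \asymp |t|$, so the ratio of logarithms tends to $m$ as $x \to 0$.
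*qed.*

The next lemma converts the progress made between settled points into an order per evaluation.

**Lemma 3.4** *Let $2 \leq K \leq d$. Suppose that a method settles $x_0$ and then repeats the following cycle. From a settled point $x$ it makes at most $N$ evaluations, all at points of norm $O(\|x\|)$, the last being at a point $Z = O(\|x\|^K)$. It then settles $Z$ to obtain the next $x$.*

*Then from every $x_0$ near $0$ the order is at least*

$$\rho = K^{1/(17(N + \log d))}.$$

*Proof:* If the initial settling never ends, Lemma 3.2(iii) gives order $5/4 > \rho$. Otherwise, by Lemma 3.2(ii), all cycles begin near $0$.

Write $E(x) = \log(1/\|x\|)$. Let $z_j$ be any point in the settling of $Z$, and put $G = \log (E(z_j)/E(x))$. By Lemma 3.2(ii) we have $\|z_j\| \leq C\|x\|^K$, so $G \geq \frac12 \log K$. Since $\|g(Z)\| \leq \|x\|^{3/2}$, Lemma 3.2(iii) gives

$$mE(z_j) \geq (5/4)^{j-1}E(x),$$

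so $j \leq 1 + 5\log d + 5G$. The number of evaluations made in this cycle on reaching $z_j$ is therefore at most

$$N + j \leq \frac{G}{\log K}\,(2N + 2 + 15\log d) \leq \frac{G}{\log \rho}.$$

Multiplying over cycles, we find that $E(x_k)/\rho^k$ is bounded away from zero over the points produced by these settlings. Any other point comes at most $N$ evaluations after the start $x$ of its cycle, and has $E \geq E(x)/2$.
*qed.*

## 4 Choosing a Negative $\mu$

Let $x \neq 0$ be settled. In this section $\lambda, e, a, t$ denote values at $x$. Reversing the signs of $e$ and of the parameter of $\Gamma$ if necessary, we take $a > 0$, so that $t > 0$. It is convenient to parametrize the whole curve $\mu > -\lambda$ by

$$y(s) = x + p(-\lambda + a/s,\ x), \qquad s > 0. \tag{4}$$

The component of this step along $e$ is $-s$. Its component along any other eigenvector is $-g_i/(\lambda_i - \lambda + a/s)$, where $|g_i| \leq w \leq t^m$. Hence

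$$y(s) = x - se + O(t^m), \qquad \text{and} \quad y'(s) = -e + O(t^m) \ \text{ when } s \asymp t. \tag{5}$$

The Newton step has $s = a/\lambda$. Schröder's factor suggests $s = ma/\lambda$ instead, which corresponds to the negative shift $\mu = -\lambda(1 - 1/m)$.

**Algorithm 4.1** *One negative shift per cycle.*

```
set x := settle(x_0)
repeat
    set m := nearest integer to log a / log(a/λ)
    set x := settle(y(m a/λ))
endrepeat
```

**Theorem 4.2** *Algorithm 4.1 has local order $2^{1/(17(1+\log d))}$ at every degree $d$.*

*Proof:* By Lemma 3.3 the value of $m$ is correct, $x = bte_* + O(t^2)$ and $ma/\lambda = bt + O(t^2)$. Also $e = e_* + O(t)$. So (5) gives

$$y(ma/\lambda) = O(t^2). \tag{6}$$

Apply Lemma 3.4 with $N = 1$ and $K = 2$.
*qed.*

Almost all the work in this bound goes into returning to the valley floor, so it pays to learn more about the floor before leaving it. Very short trial steps can be settled cheaply. From them we extrapolate an accurate target $\hat x$, and we then search for the shift whose corrected trial point reaches that target.

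**Algorithm 4.3** *Searching among negative shifts.*

```
set x := settle(x_0)
repeat
    set m := nearest integer to log a / log(a/λ)
    set t := a^(1/m)
    set K := ceiling(sqrt(log(m + 1)))
    set h := t^(1 + m/(3K))
    set v_0 := x, t_0 := t
    for i = 1, ..., K − 1
        set v_i := settle(y(i h))
        set t_i := |a(v_i)|^(1/m)
    endfor
    set xhat := Σ_i v_i Π_{j≠i} t_j/(t_j − t_i)
    set s := m a/λ
    do 2K times
        set Z := y(s)
        do 2K times
            set Z := Z + p(t, Z)
        enddo
        set s := s + e·(Z − xhat)
    enddo
    set x := settle(Z)
endrepeat
```

No evaluation is made at $\hat x$. Every point evaluated after $x_0$ is reached from an earlier one by a step (1). Note that $2 \leq K \leq 2m/3$ for all even $d \geq 4$.

**Lemma 4.4** *Each $v_i$ costs at most $7K$ evaluations, all at points of norm $O(t)$, and $\hat x = O(t^K)$.*

*Proof:* By (5) and Lemma 3.3, the gradient at $y(ih)$ is $O(t^m + h^2)$. Since $2m/3 > 1 + m/(3K)$, Lemma 3.2(i) shows that settling moves this point by $o(h)$. As $h = o(t)$, all the points visited have norm $\asymp t$.

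The initial gradient has norm at most $t^{m/(3K)}$, so Lemma 3.2(iii) forces $(5/4)^{j-1} \leq 4K$. This allows at most $2 + 5\log 4K \leq 7K$ evaluations.

We now have $v_i = x - ihe + o(h)$. Lemma 3.3 gives

$$v_i = \Gamma(t_i) + O(t^m), \qquad t_i = t - ih/b + o(h).$$

The point $\hat x$ is the value at $0$ of the polynomial interpolating the data $(t_i, v_i)$. With exact data $\Gamma(t_i)$, this value would differ from $\Gamma(0) = 0$ by $O(t^K)$. The interpolation weights are $O((t/h)^{K-1}) = O(t^{-m/3})$, so the errors in the data contribute $O(t^{2m/3}) = O(t^K)$.
*qed.*

**Lemma 4.5** *In the search on $s$, all the matrices $H + \mu I$ are positive definite, all the points have norm $O(t)$, and the final value of $Z$ is $O(t^K)$.*

*Proof:* Put $T(z) = z + p(t, z)$, and consider the ball $\|z\| \leq 3t^{3/2}$. There $H(z) = H(0) + O(t^{3/2})$. So the least eigenvalue of $H + tI$ is at least $t/2$, and

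$$t(H + tI)^{-1} = e_* e_*^T + O(t^{1/2}).$$

As in (3), $p(t,z) = O(t^{3/2})$. Differentiating (1) in a direction $\xi$ gives

$$T'(z)\xi = t(H + tI)^{-1}\xi - (H + tI)^{-1} (\partial_\xi H)\, p .$$

Since $T(0) = 0$, it follows that on the ball

$$T'(z) = e_* e_*^T + O(t^{1/2}), \qquad T(z) = (e_* \cdot z) e_* + O(t^{1/2}\|z\|). \tag{7}$$

Let $s_0 = ma/\lambda$ and $|s - s_0| \leq t^{3/2}$. By (5) and (6) we have $\|y(s)\| \leq 2t^{3/2}$, and by (7) the next $2K$ iterates under $T$ stay in the ball. Define

$$\theta(s) = e \cdot \left( T^{2K}(y(s)) - \hat x \right).$$

Then $\theta(s_0) = O(t^2)$, and the chain rule gives $\theta'(s) = -1 + O(t^{1/2})$. Each update $s := s + \theta(s)$ therefore multiplies $\theta$ by $O(t^{1/2})$, and $s$ remains in the interval. At the last value of $s$ used we have $\theta = O(t^K)$. By Lemma 4.4, $e \cdot Z = O(t^K)$.

It remains to bound the other components of $Z$. Call $z$ *axial* if $\|z\| \leq \sqrt2\, |e_* \cdot z|$. If $Z$ is axial, then $\|Z\| \leq 2|e \cdot Z| = O(t^K)$.

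Otherwise none of the iterates leading to $Z$ is axial, because by (7) the map $T$ takes axial points to axial points. When $T(z)$ is not axial, its norm is at most $\sqrt2$ times that of its part orthogonal to $e_*$, so (7) gives $\|T(z)\| \leq Ct^{1/2}\|z\|$. After $2K$ such steps we again have $Z = O(t^K)$.
*qed.*

**Theorem 4.6** *There is an absolute constant $c > 0$ such that, at every degree $d$, Algorithm 4.3 has local order*

$$1 + c\, \frac{\log\log d}{\log d}.$$

*From starting points near the minimizer it uses only steps (1) with $H + \mu I$ positive definite.*

*Proof:* By the last two lemmas we can apply Lemma 3.4 with

$$N = 7K^2 + 2K(2K+1) \leq 12K^2 \leq 48 \log d .$$

Now use $\log K \geq \frac12 \log\log d$ and $\rho \geq 1 + \log\rho$. Positive definiteness follows from (4) and Lemmas 3.2 and 4.5.
*qed.*

## 5 Bounding the Order of Every Method

We next show that the cost of returning to the valley floor cannot be avoided. Given a method, we build a function in the course of its run. During a block of about $\log d$ evaluations we keep the best new points slightly away from the floor. We then slide the minimizer along the floor without changing anything that the method has seen.

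It suffices to take $n = 2$, since we can add the squares of any further variables.

**Definition 5.1** *Let $\Omega$ be the set of complex pairs $(z_1,z_2)$ with $|\mathrm{Im}\, z_1|, |\mathrm{Im}\, z_2| < 1/2$. A pair $(U,V)$ of holomorphic functions on $\Omega$, real on $R^2$, is* admissible *if $|U - z_1| \leq 1/20$ and $|V - z_2| \leq 1/20$ throughout $\Omega$. For such a pair we put*

$$f = U^d + V^2, \qquad X = \tanh U, \qquad Y = \tanh V .$$

By Cauchy's estimate, the Jacobian of $(U,V)$ on $R^2$ is within $1/5$ of the identity. So $(U,V)$ is a diffeomorphism of $R^2$. The function $f$ has just one stationary point $x_*$, which is a minimizer of degree $d$, and $\|x - x_*\| \geq |U(x)|/2$.

Since $|\tanh \zeta| \leq 1$ for $|\mathrm{Im}\,\zeta| \leq \pi/4$, we have $|X|, |Y| \leq 1$ on $\Omega$. Schwarz's lemma then gives $|Y| \leq 2|V|$.

Call a function *flat* at a point if it vanishes there together with its derivatives up to order $\nu$. For a block length $B \geq 1$ define

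$$\sigma = \nu + 1, \quad A = 3\sigma B, \quad D_i = (A+2)(2\sigma+1)^{i-1}, \quad D = D_{B+1}, \quad Q = 8\sigma B^2. \tag{8}$$

Note that $D_i = A + 2 + 2\sigma \sum_{j<i} D_j$. We assume that

$$d \geq 2D + \sigma B + 2. \tag{9}$$

**Lemma 5.2** *Let $R > 0$ be sufficiently small, depending only on $d$ and $\nu$. Let $(U,V)$ satisfy the bounds of Definition 5.1 with $(B+1)R$ to spare. Suppose that the first $k$ points chosen by a method for the corresponding $f$ satisfy*

$$\prod_{j<k} \frac{|X(x_j)|}{4} \geq R .$$

*Then we can alter $U$ and $V$, each by at most $(B+1)R$ on $\Omega$ and by functions flat at these $k$ points, so that for the new pair*

$$\prod_{j<k+B} \frac{|X(x_j)|}{4} \geq R^Q .$$

*Proof:* We label points as *outer* or *inner*. The first $k$ are outer, and each of them has $|X| \geq 4R$. The $i$-th new point, for $1 \leq i \leq B$, will be outer if $|X| > 2^{1-i}R$ there, and inner otherwise. Write $X_j, Y_j$ for values at a labelled point, and let

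$$\Pi(\xi) = \prod_{\text{outer}} \left( \frac{\xi - X_j}{2} \right)^\sigma ,$$

the product being over the outer points found so far. Then $\Pi(X)$ is flat at these points, and $|\Pi(\xi)| \leq 1$ for $|\xi| \leq 1$. Moreover

$$|\Pi(\xi)| \geq \left[ R\, (2^{-B-1}R)^B \right]^\sigma \geq R^A \qquad \text{if } |\xi| \leq \tfrac12 \min_{\text{outer}} |X_j|. \tag{10}$$

*Keeping inner points off the floor.* We arrange that $|Y| \geq R^{D_i}$ at the $i$-th new point $x$ whenever it is inner. If this does not already hold, then before the evaluation at $x$ we add to $V$ the function

$$R\ \Pi(X) \prod_{\text{earlier inner}} \left( \frac{Y - Y_j}{2} \right)^\sigma .$$

This is bounded by $R$. It is flat at all earlier points, so the method still chooses $x$.

At $x$ the bound (10) applies. Also $|Y(x)| < R^{D_i}$, so an inner point found at an earlier step $j$ has $|Y(x) - Y_j|/2 \geq R^{D_j}/4 \geq R^{2D_j}$. The added function therefore has modulus at least $R^{D_i - 1}$ at $x$. Since $|V(x)| \leq 2R^{D_i}$ beforehand, the required inequality now holds. Later steps in the block do not disturb it.

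*Moving the minimizer.* After all $B$ steps, put

$$\tilde U = U + \delta\, \Pi(X), \qquad 0 \leq \delta \leq R^2 .$$

We choose $\delta$ so that $|\tilde U| \geq R^{A+3}$ at every new point. This is automatic where $|X| > 2^{-B}R$. At each remaining point (10) applies, and so only an interval of $\delta$ of length at most $2R^3$ is excluded. As $2BR^3 < R^2$, a suitable $\delta$ exists.

With $\tilde U$ in place of $U$, each new point has $|X|/4 \geq R^{A+4}$. This gives the asserted product bound, since $1 + B(A+4) \leq Q$.

*Hiding the move.* We must now alter $V$ so that all $k + B$ evaluations are unchanged. If there are no inner points, nothing is needed. Otherwise define

$$S(\xi) = \sum_{i=0}^{d-1} (\operatorname{artanh} \xi)^i \left( \operatorname{artanh} \xi + \delta\,\Pi(\xi) \right)^{d-1-i}.$$

Near each inner point $\tilde U^d - U^d = \delta\,\Pi(X) S(X)$. For $|\xi| \leq 2R$ we have $|S(\xi)| \leq d(4R)^{d-1}$.

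Let $P$ be the Hermite interpolant of $S$ at the inner values $X_j$, each repeated $\sigma$ times. There are at most $\sigma B$ nodes, all in $[-R,R]$. By Cauchy's formula on $|\xi| = 2R$, a divided difference of order $i$ is at most $2d(4R)^{d-1}R^{-i}$ in modulus. Newton's form of $P$ therefore gives $|P(\xi)| \leq R^{d - \sigma B - 2}$ for $|\xi| \leq 1$. By (9), the function

$$W = \delta\, \Pi(X) P(X)$$

satisfies $|W| \leq R^{2D+2}$ on $\Omega$.

Next put

$$\chi = 1 - \prod_{\text{inner}} (1 - Y/Y_j)^\sigma .$$

As a polynomial in $Y$, this vanishes at $0$ and is bounded by $R^{-D}$ on the unit disc. So $\chi/V$ is holomorphic on $\Omega$, and $|\chi| \leq R^{-D}\min(1, 2|V|)$. Hence $|W\chi^2/V^2| \leq 4R^2$, and

$$\tilde V = V \left( 1 - W\chi^2/V^2 \right)^{1/2}$$

is holomorphic, real on $R^2$, and within $R$ of $V$.

At outer points both $\tilde U - U$ and $\tilde V - V$ are flat. Near an inner point,

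$$\tilde U^d + \tilde V^2 - U^d - V^2 = \delta\,\Pi(X) \left[ S(X) - P(X) + P(X)(1 - \chi^2) \right],$$

and both $S(X) - P(X)$ and $1 - \chi$ are flat there. So the method makes the same $k+B$ evaluations for $(\tilde U, \tilde V)$.
*qed.*

**Theorem 5.3** *Assume (9). For every method and every starting point there is an admissible pair, and hence a real analytic $f$ with a single stationary point $x_*$, a minimizer of degree $d$, for which*

$$\limsup_{k \to \infty} \left( \log^+ \frac{1}{\|x_k - x_*\|} \right)^{1/k} \leq (8\sigma B^2)^{1/B}.$$

*Proof:* Put $R_l = R_0^{Q^l}$, with $R_0$ so small that Lemma 5.2 applies and $(B+1)\sum_l R_l \leq 1/20$. Begin with $(U,V) = (z_1, z_2)$ and $k = 0$, and apply the lemma with $R_0, R_1, \ldots$ in turn.

The pairs converge uniformly on $\Omega$ to an admissible pair, and so their derivatives converge at each real point. Once a block is complete, every later alteration is flat at its points. Thus the points constructed are those that the method chooses for the limiting $f$. For $k < lB$ they satisfy $\|x_k - x_*\| \geq |X(x_k)|/2 \geq R_l$. Hence

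$$\log (1/\|x_k - x_*\|) \leq Q^{1 + k/B} \log(1/R_0).$$

*qed.*

We can now combine the two halves of the argument.

**Theorem 5.4** *Fix $n \geq 2$ and $\nu \geq 2$, and let $\rho_d$ be the supremum of the local orders at degree $d$ of all deterministic methods using derivatives up to order $\nu$. There are positive constants $c$ and $C_\nu$ such that, for all sufficiently large even $d$,*

$$1 + c\,\frac{\log\log d}{\log d} \ \leq\ \rho_d \ \leq\ 1 + C_\nu \frac{\log\log d}{\log d}.$$

*The order on the left is attained by steps (1) with $H + \mu I$ positive definite.*

*Proof:* The left inequality is Theorem 4.6. The largest $B$ allowed by (9) is asymptotic to $\log d/\log(2\sigma+1)$. For the right inequality it is therefore enough to show that any local order $\rho$ is at most $Q^{1/B}$.

The neighbourhood in Definition 2.2 may depend on $f$, so we first remove the dependence on the starting point. Fix a dense sequence $q_1, q_2, \ldots$ in $R^n$. Let run $l$ be the given method started from whichever of $q_1, \ldots, q_l$ has the least value of $f$. If a run breaks down, let it repeat its last point. For the functions of Theorem 5.3 these starting points tend to $x_*$, so some run has order at least $\rho$.

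Form a single method that works in stages. Stage $i$ evaluates $q_i$, and then advances one of the first $i$ runs by $i$ times the total number of evaluations made so far. Each run is selected infinitely often.

At the ends of its stages, a given run accounts for a fraction of all evaluations that tends to one. So the upper limit in Theorem 5.3, for this single method, is at least $\rho$ for every admissible pair. It follows that $\rho \leq Q^{1/B}$.
*qed.*

## 6 Further Developments

Three examples explain the freedoms we have taken, and the restriction to corank one.

**Lemma 6.1** *Consider sequences of steps satisfying (1) with $H + \mu I$ positive semidefinite.*

*(a) For $f = u^d + v^2$ and $u_0 \neq 0$, convergence is at best linear if $\mu \geq 0$, or if the condition number of $H + \mu I$ is bounded.*

*(b) For the function (2) with $d \geq 6$, start from $(u_0, u_0^2)$ with $u_0>0$ small. If $f$ never increases, then at least $u_0^{1 - d/4}/C$ steps are needed to reach $|u| \leq u_0/2$.*

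*(c) For $f = \|x\|^4$ on $R^2$, every step has $\|x + p\| \geq \|x\|/2$.*

*Proof:* (a) If $\mu \geq 0$, a step multiplies $u$ by at least $(d-2)/(d-1)$. Near the minimizer, a bound on the condition number forces $\mu > 0$.

(b) Put $F = u_0^d$ and $r = v - u^2$. At every iterate $|u| \leq u_0$ and $r^2 \leq 2F$. For a step $p = (\xi, \zeta)$ let $\ell = r + \zeta - 2u\xi$. The new value of $r$ is $\ell - \xi^2$, and the second row of (1) says that $\ell = -\mu\zeta$.

If $\mu < 0$, then $|\mu| \leq \lambda \leq C\sqrt F$, by the Rayleigh quotient of the vector $(1, 2u)$. Since $\zeta$ is bounded, $\ell^2 \leq CF$. If $\mu \geq 0$, the quadratic model does not increase, that is,

$$\tfrac12(\ell^2 - r^2) - r\xi^2 + d\,u^{d-1}\xi + \tfrac12 d(d-1)u^{d-2}\xi^2 \leq 0 .$$

As $|\xi| \leq 2u_0$, this gives $\ell^2 \leq CF + C\sqrt F \xi^2$.

In either case $\xi^4 \leq 2\ell^2 + 4F \leq CF + C\sqrt F\xi^2$. So each step changes $u$ by at most $CF^{1/4}$.

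(c) The radial and tangential eigenvalues are $12\|x\|^2$ and $4\|x\|^2$. So $\mu \geq -4\|x\|^2$, and the radial component of $p$ has length at most $\|x\|/2$.
*qed.*

The uphill steps need not endanger global convergence. It is observed in [1] that the termination proof there survives if the accepted point is replaced by a lower one. Either of our algorithms can therefore be tried for a limited number of evaluations, with its result kept only when it improves on that point.

Several questions remain. We have not determined the leading constant in Theorem 5.4, nor the exact value of $\rho_4$, nor whether random choices can help. At corank two, Lemma 6.1(c) shows that positive semidefinite shifted systems are no longer enough, and it would be interesting to know how the best order for unrestricted methods depends on the singularity there. Finally, rounding error limits how closely the valley floor can be located, and its effect on Algorithm 4.1 deserves numerical study.
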